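# An Almost-Linear Scaling Algorithm for Maximum Weight Perfect Matching in Normed Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic scaling algorithm for maximum weight perfect matching in the complete, non-bipartite graph on an even number $n$ of points in the plane, where edges are weighted by their lengths in an arbitrary norm. If the coordinates are integers and $N$ bounds the coordinates and distances, it finds a matching within additive error $\varepsilon$ of the optimum in $n^{1+o(1)}\log^3(nN/\varepsilon)$ time. The norm is accessed through a support oracle, and for the Euclidean norm the bound includes the oracle's work. The matching is optimal when all distances are integers. The scaling algorithms for general graphs take $O(n^{5/2}\log(nN/\varepsilon))$ time on these instances. For Euclidean lengths and integer points with no three collinear, we also find an exact optimum in $O(n^{3/2}\log n)+n^{1+o(1)}\log^3N$ time on a real RAM.

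## 1 Introduction

A *perfect matching* of a graph is a set of edges covering every vertex exactly once. The maximum weight perfect matching (MWPM) problem asks for one of largest total weight. In its classical geometric form, the vertices are $n$ points in the plane, every pair is an edge, and the weight of an edge is its length. The input then has linear size, although the graph has $m=\Theta(n^2)$ edges.

Edmonds [10] solved MWPM in polynomial time, and Gabow's implementation [14] takes $O(mn+n^2\log n)$ time. For integer weights bounded by $N$, the scaling algorithm of Gabow and Tarjan [16] was simplified by Duan [7] and improved to $O(m\sqrt n\log(nN))$ by Duan, Pettie and Su [9]. Most of the effort in these algorithms goes into removing the blossoms inherited from the previous scale. An almost-linear algorithm has recently been announced for the unweighted problem [20]. A $(1-\varepsilon)$-approximate maximum weight matching can be found in $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ time [8].

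Geometry is known to help with *minimum* length perfect matching, which Varadarajan [25] solved in $O(n^{3/2}\log^5n)$ time in the Euclidean plane. For maximum length, Biniaz, Maheshwari and Smid [2] remark that they know of no algorithm that uses geometry to beat the general ones. Large instances are treated by heuristics [13, 23, 1].

The closest earlier work is by Tamir and Mitchell [24]. They showed that the rectilinear problem is dual to a median problem, and that for Euclidean and more general geodesic distances in the plane, the fractional matching problem has an integral optimum. Together with almost-linear minimum cost flow [5, 3], this gives the optimum value to high precision in about $n^2$ time, since all the edges must still be written down.

**Our Result** We show that almost-linear time suffices in every normed plane. The machine model and the support oracle are defined in Section 2.

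**Theorem 1.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^2$ given by a support oracle. Let $P$ be a multiset of $n$ integer points, with $n$ even, whose coordinates and pairwise distances have magnitude at most $N$. For $0<\varepsilon<1$, a deterministic algorithm computes in $n^{1+o(1)}\log^3(nN/\varepsilon)$ time a perfect matching $M$ and numbers $y(p)$ such that*

$$y(p)+y(q)\ge\|p-q\|\quad\text{for all }p,q\in P,\qquad w(M)\ge\sum_{p\in P}y(p)-\varepsilon .$$

*Thus $M$ is within $\varepsilon$ of the maximum weight, and is optimal if all distances are integers.*

**Theorem 1.2.** *If in addition the norm is Euclidean and no three points are collinear, an exact MWPM can be found in $O(n^{3/2}\log n)+n^{1+o(1)}\log^3N$ time on a real RAM with square roots.*

The general bound for the exact problem is $O(n^3)$ [14]. Our results do not improve the bounds for arbitrary graphs or for minimum length matching.

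Duan [7] postpones some of the work of every scale to a final step. We postpone all treatment of odd cycles, so that no blossom is ever inherited. There are three ingredients.

- A scale needs the slacks of the edges only up to a constant factor.
- For feasible duals, such approximate slacks are the distances in a directed network of near-linear size. To build it, we replace the norm by a near-linear number of linear functionals, chosen according to the current duals.
- At the end, all odd cycles can be removed without loss of weight in $O(n\log n)$ time. This is an algorithmic form of the integrality theorem of [24].

Repeatedly applying a crude solver to reduced costs is a standard principle in scaling [15] and in shortest paths [18]. Replacing dense bipartite graphs by small networks goes back to Feder and Motwani [12], and was combined with fast flow algorithms for geometric cardinality matching in [4]. The main new step here is the network construction of Section 3.2.

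**Organization** Section 2 fixes notation and shows how to remove odd cycles. Section 3.1 introduces the duals, and Section 3.2 builds the networks. The main procedure appears in Section 3.3 and is analyzed in Sections 3.4 and 3.5. Section 4 proves Theorem 1.2.

## 2 Definitions and Basics

Assume $N\ge2$ and put $L=\log(nN/\varepsilon)$. We use a word RAM with $\Theta(L)$-bit words. A rational number is *short* if its numerator and denominator have $O(L)$ bits. The weight of a matching is $w(M)=\sum_{pq\in M}\|p-q\|$.

A vector $u$ is *admissible* if $\langle u,x\rangle\le\|x\|$ for all $x$. A *support oracle* takes a short vector $x$ and a short $\eta>0$, and returns a short admissible $u$ with $\langle u,x\rangle\ge(1-\eta)\|x\|$. We allow a call to take $O(L)$ time.

For $\ell_p$ with fixed rational $p\ge1$, including the Euclidean norm, the oracle approximates a subgradient by bisection, rounding its coordinates toward zero. For a polygonal norm whose dual polygon has integer vertices of magnitude at most $N$, stored in cyclic order, the oracle is a binary search.

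For a permutation $\pi$ of $P$, with fixed points allowed, define

$$w(\pi)=\tfrac12\sum_{p\in P}\|p-\pi(p)\|.$$

A perfect matching is a permutation made of 2-cycles, and the two definitions of its weight agree.

### 2.1 Odd cycles

Suppose for now that the points are distinct and no three are collinear. Two segments with four distinct endpoints are *avoiding* if the line through each misses the other segment. Equivalently, they are opposite sides $ab,cd$ of a convex quadrilateral $abcd$. If its diagonals meet at $o$, then in every norm

$$\|a-c\|+\|b-d\|=\|a-o\|+\|o-b\|+\|c-o\|+\|o-d\|\ge\|a-b\|+\|c-d\|.\tag{1}$$

**Lemma 2.1.** *Let $C,C'$ be vertex-disjoint cycles, each with at least three vertices. The number of avoiding pairs of edges $(e,e')\in C\times C'$ is congruent to $|C||C'|$ modulo 2.*

*Proof.* Let $\alpha\in\{0,1\}$ indicate that the line through $e$ meets $e'$, and let $\beta$ indicate that the line through $e'$ meets $e$. Then $\alpha\beta$ indicates that the segments cross, and $1-\alpha-\beta+\alpha\beta$ indicates that they are avoiding.

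A closed polygon crosses a line an even number of times, so the sums of $\alpha$ and of $\beta$ over all pairs are even. Two closed polygons in general position cross an even number of times, so the sum of $\alpha\beta$ is even as well. ■

The next lemma does not assume general position.

**Lemma 2.2.** *Given a permutation $\pi$ of $P$, we can find in $O(n\log n)$ time two perfect matchings with $w(M_1)+w(M_2)\ge2w(\pi)$.*

*Proof.* First assume general position. The cycles of $\pi$ have total length $2w(\pi)$. Since $n$ is even, we can split the odd cycles into pairs. We merge each pair $C,C'$ into one even cycle without decreasing the length.

If one of them is a fixed point, insert it between some vertex $a$ of the other and $\pi(a)$. By the triangle inequality the length does not decrease.

Otherwise, call a segment between two vertices of $C'$ *marked* if it forms an avoiding pair with an odd number of edges of $C$. This can be tested in $O(|C|)$ time. Since $|C|$ is odd, Lemma 2.1 shows that every cycle on three or more vertices of $C'$ has an even number of unmarked edges. This has two consequences.

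- The odd cycle $C'$ has an odd number of marked edges.
- A subpath of $C'$ has an odd number of unmarked edges exactly when the segment joining its ends is unmarked. So one test gives the parity of its number of marked edges.

Binary search therefore finds a marked edge of $C'$ with $O(\log n)$ tests. A scan of $C$ then gives an avoiding pair. Replace these two edges by the diagonals of their quadrilateral. This merges the cycles, and by (1) does not decrease the length.

Each original cycle takes part in at most one merge, so the total time is $O(n\log n)$. All cycles are now even, and we assign their edges alternately to $M_1$ and $M_2$.

For degenerate inputs, run the procedure on the points $p_i+\xi(i,i^2)$, with $\xi>0$ infinitesimal. Each orientation determinant is a quadratic in $\xi$ with nonzero leading coefficient, so its sign for small $\xi$ is computable in constant time. The procedure uses only these signs. Its output is thus the same for all sufficiently small $\xi$, and the inequality passes to the limit $\xi\to0$. ■

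The lemma fails in Euclidean 3-space. Take the triangles $\{(-5,0,\pm8),(1,0,0)\}$ and $\{(5,\pm8,0),(-1,0,0)\}$, which form a permutation of weight 36. Give $(\pm1,0,0)$ the value 2 and the other points the value 8. These values sum to 36. Every edge has length at most the sum of the values at its ends, strictly so for edges between the triangles. Hence every perfect matching weighs less than 36.

### 2.2 Two subroutines

**Lemma 2.3** ([6]). *A set of $\nu$ points in $\mathbb R^3$ can be preprocessed in $O(\nu\log\nu)$ time so that a point maximizing a given linear function is found in $O(\log\nu)$ time.*

**Lemma 2.4** ([3]). *In a network with $m$ arcs and polynomially bounded integer demands, capacities and costs, an integral minimum cost flow can be found deterministically in $m^{1+o(1)}$ time.*

Integral optimal potentials can be found within the same bound. They are the distances in the residual graph from a new root joined to every node at cost zero. To compute them, send one unit from the root to every node at minimum cost, using capacities at least the number of nodes. Every arc used by this second flow is tight for the distances, and these arcs reach every node.

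## 3 The Maximum Weight Perfect Matching Algorithm

### 3.1 Dual variables

For $y:P\to\mathbb R$, define the *slack* $s(p,q)=y(p)+y(q)-\|p-q\|$. The algorithm maintains the following property.

**Property 1.** (Feasibility) $s(p,q)\ge0$ for all $p,q\in P$, including $p=q$. In particular, $y\ge0$.

Write $Y=\sum_py(p)$ and $s(\pi)=\sum_ps(p,\pi(p))$. Then

$$s(\pi)=2Y-2w(\pi).\tag{2}$$

The *gap* of $y$ is $\gamma=\min_\pi s(\pi)$.

**Lemma 3.1.** *Under Property 1, every perfect matching weighs at most $Y$. The matching $M_1$ obtained from $\pi$ by Lemma 2.2 satisfies $w(M_1)\ge Y-s(\pi)$.*

*Proof.* The first statement follows by summing $s\ge0$ over the matching. For the second, $w(M_1)\ge2w(\pi)-w(M_2)\ge2w(\pi)-Y=Y-s(\pi)$. ■

### 3.2 Threshold networks

**Definition 3.2.** A *$t$-network* for $y$ is a directed acyclic graph with a source $p^+$ and a sink $p^-$ for every $p\in P$, such that

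$$s(p,q)\le t\ \Longrightarrow\ p^+\text{ reaches }q^-\ \Longrightarrow\ s(p,q)\le45t .$$

Throughout this subsection, $y$ satisfies Property 1, and $t>0$ and all values $y(p)$ are short. Put $r(p)=y(p)+t/2>0$, and define

$$Q=\operatorname{conv}\left\{\frac{p-q}{r(p)+r(q)}:p,q\in P\right\},$$

$$f(u)=\min_{p\in P}\bigl(r(p)-\langle u,p\rangle\bigr),\qquad F(u)=f(u)+f(-u).$$

The polygon $Q$ is symmetric about the origin. By Property 1, it lies in the unit ball of the norm. Although it is generated by $n^2$ points, it has few vertices.

**Lemma 3.3.** *$Q$ has $O(n)$ vertices and can be computed in $O(nL\log n)$ time.*

*Proof.* For the count we may assume that $Q$ is two-dimensional. Its polar $Q^\circ$ is then a polygon with the same number of vertices, and

$$Q^\circ=\{u:\langle u,p-q\rangle\le r(p)+r(q)\text{ for all }p,q\}=\{u:F(u)\ge0\}.$$

The function $f$ is a minimum of $n$ affine functions, so its regions of linearity form a planar subdivision with $O(n)$ straight edges. The same holds for $u\mapsto f(-u)$. Away from these edges $F$ is locally affine, so every vertex of $Q^\circ$ lies on one of them. A line contains at most two vertices of a convex polygon. This proves the count.

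To find a generator of $Q$ that is extreme in a short direction $u$, we must maximize $\langle u,p-q\rangle/(r(p)+r(q))$. The maximum is at least $\lambda$ exactly when

$$\max_p\bigl(\langle u,p\rangle-\lambda r(p)\bigr)+\max_q\bigl(-\langle u,q\rangle-\lambda r(q)\bigr)\ge0 .$$

Two queries of Lemma 2.3 on the points $(p,r(p))$ decide this, and give a witness pair if it holds. The ratios are short, so distinct ratios differ by at least $2^{-O(L)}$. Thus $O(L)$ bisection steps find an exact maximizer.

We now use the probing method of Eisner and Severance [11]. Start with extreme points in the four axis directions. For each unconfirmed edge of the current hull, query its outer normal, counting a segment as two edges. The query either confirms the edge or finds a new boundary point of $Q$. A point in the relative interior of an edge of $Q$ can be found only by querying that edge's normal, so at most one is added per edge. Hence there are $O(n)$ queries. ■

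Next we replace the norm by few linear functionals. We need to preserve the quantity $1-\|k\|$, and only for $k\in Q$.

**Lemma 3.4.** *Given $Q$, with $O(nL)$ oracle calls we can find a set $U$ of $O(nL)$ admissible vectors such that whenever $s(p,q)\le t$, some $u\in U$ satisfies*

$$r(p)+r(q)-\langle u,p-q\rangle\le9t .$$

*Proof.* Choose $J=O(L)$ so that $\eta=2^{-J}\le t/(12\max_pr(p))$. For each edge $[k_0,k_1]$ of $Q$, taken in both directions, write $k_x=(1-x)k_0+xk_1$. Call the oracle with precision $\eta$ at $k_\mu$ for $\mu=2^{-1},\dots,2^{-J}$. Let $U$ consist of the answers and the zero vector. We claim that every $k\in Q$ has some $u\in U$ with

$$1-\langle u,k\rangle\le4(1-\|k\|)+6\eta .\tag{3}$$

If $Q=\{0\}$, take $u=0$. Otherwise, first let $k=k_\lambda$ lie on an edge, directed so that $\lambda\le1/2$. The function $\phi(x)=1-\|k_x\|$ is concave, nonnegative and 2-Lipschitz on $[0,1]$.

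Let $\mu$ be the smallest sampled value with $\mu\ge\lambda$. If $\lambda\ge\mu/2$, concavity and $\phi(0)\ge0$ give $\phi(\mu)\le2\phi(\lambda)$. If not, then $\mu=\eta$ and $\phi(\mu)\le\phi(\lambda)+2\eta$. In both cases $\phi(\mu)\le2\phi(\lambda)+2\eta$.

Let $u$ be the answer at $k_\mu$, and put $\ell(x)=1-\langle u,k_x\rangle$. This function is affine and nonnegative on $[0,1]$, and $\ell(\mu)\le\phi(\mu)+\eta$. The number $\mu$ is a convex combination of $\lambda$ and $1$ with weight at least $1/2$ on $\lambda$. Therefore

$$\ell(\lambda)\le2\ell(\mu)\le4\phi(\lambda)+6\eta,$$

which is (3).

A general point of $Q$ is $k=\theta k'$, with $k'$ on an edge and $0\le\theta\le1$. The vector $u$ chosen for $k'$ gives

$$1-\langle u,k\rangle\le(1-\theta)+4\theta(1-\|k'\|)+6\eta\le4(1-\|k\|)+6\eta .$$

This proves the claim. Apply it to $k=(p-q)/(r(p)+r(q))$ and multiply by $r(p)+r(q)$. The right side becomes at most $4(s(p,q)+t)+t\le9t$. ■

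It remains to connect points to functionals without listing all pairs. The next lemma does this for every nonnegative bilinear slack in two dimensions. It is reminiscent of the representation of planar bipartite graphs by horizontal and vertical segments [17].

**Lemma 3.5.** *Let $A,B$ be multisets of $\nu$ points in $\mathbb R^2$ in total. Suppose that*

$$\sigma(a,b)=g(a)+h(b)-\langle a,b\rangle\ge0\qquad\text{for all }a\in A,\ b\in B,$$

*and let $\tau>0$, where all data are short. In $O(\nu\log^2\nu)$ time we can build a graph with $O(\nu\log^2\nu)$ arcs, each going from $A$ to a hub or from a hub to $B$, such that*

$$\sigma(a,b)\le\tau\ \Longrightarrow\ a\text{ reaches }b\ \Longrightarrow\ \sigma(a,b)\le2\tau .$$

*Proof.* Call $a$ and $b$ *close* if $\sigma(a,b)\le\tau$. Let $I(a)$ be the smallest interval containing the second coordinates of all points of $B$ close to $a$. Let $I(b)$ be the smallest interval containing the first coordinates of all points of $A$ close to $b$. These intervals may be empty. Say that $a=(a_1,a_2)$ and $b=(b_1,b_2)$ *cross* if $b_2\in I(a)$ and $a_1\in I(b)$. Close pairs cross.

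Suppose that $a$ and $b$ cross. There is a random point $b'\in B$, always close to $a$, with $\mathbb E\,b'_2=b_2$. There is also an independent random point $a'\in A$, always close to $b$, with $\mathbb E\,a'_1=a_1$. We have the identity

$$\sigma(a,b)+\sigma(a',b')=\sigma(a,b')+\sigma(a',b)-\langle a-a',b-b'\rangle .$$

The inner product has expectation $\langle a-\mathbb Ea',\,b-\mathbb Eb'\rangle=0$, because the first vector is vertical and the second is horizontal. Since $\sigma(a',b')\ge0$, we obtain $\sigma(a,b)\le2\tau$. So it suffices to represent the crossing pairs.

Build balanced binary trees on $A$, sorted by first coordinate, and on $B$, sorted by second coordinate. At each node, store the structure of Lemma 2.3 for the lifted points $(a,g(a))$ or $(b,h(b))$ below it. One query decides whether a subtree contains a point close to a given point. Descending to the leftmost and rightmost such leaves finds each interval in $O(\log^2\nu)$ time.

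The leaves with coordinates in an interval form $O(\log\nu)$ canonical subtrees. Hubs are pairs $(v,v')$ of nodes, one from each tree, created only when needed. Add the following arcs.

- Add $a\to(v,v')$ if $a$ lies below $v$ and $v'$ is canonical for $I(a)$.
- Add $(v,v')\to b$ if $v$ is canonical for $I(b)$ and $b$ lies below $v'$.

Each point has $O(\log^2\nu)$ arcs, and $a$ reaches $b$ exactly when they cross. ■

**Lemma 3.6.** *A $t$-network with $O(nL\log^2(nL))$ arcs can be built in $O(nL\log^2(nL))$ time and $O(nL)$ oracle calls.*

*Proof.* Compute $U$ by Lemmas 3.3 and 3.4, and evaluate $f$ on $U$ and $-U$ by Lemma 2.3. Put $\sigma(p,u)=r(p)-f(u)-\langle p,u\rangle$. For $u\in U$,

$$r(p)+r(q)-\langle u,p-q\rangle=\sigma(p,u)+F(u)+\sigma(q,-u).\tag{4}$$

The two $\sigma$-terms are nonnegative by the definition of $f$. Also $F(u)\ge0$, since it is the minimum of the left side over $p,q$, and $u$ is admissible.

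Apply Lemma 3.5 with $\tau=9t$ to $(P,U)$, using the nodes $p^+$ for $P$. Apply it separately to $(P,-U)$, using the nodes $p^-$, and reverse the arcs of this second graph. For every $u\in U$ with $F(u)\le9t$, add an arc from $u$ in the first graph to $-u$ in the second.

If $s(p,q)\le t$, Lemma 3.4 gives a vector $u$ for which all three terms of (4) are at most $9t$. Thus $p^+$ reaches $q^-$.

Conversely, if $p^+$ reaches $q^-$ through $u$, the right side of (4) is at most $18t+9t+18t=45t$. The left side is at least $s(p,q)$, because $u$ is admissible. ■

### 3.3 The main procedure

Each scale has a parameter $\Gamma$, a power of two that bounds the gap.

- **Initialization** Set $y(p)\leftarrow N$ for all $p$. Let $\Gamma$ be the least power of two that is at least $2nN$.

- **Scale** Let $t_0$ be the power of two with $\Gamma/(360n)<t_0\le\Gamma/(180n)$. Put $t_j=2^jt_0$, and define $K=O(\log n)$ by $t_K=2\Gamma$. Perform 100 rounds of the following steps.

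  1. For $j=0,\dots,K$, build a $t_j$-network $H_j$ for the current $y$. These networks share only the nodes $p^+$ and $p^-$.
  2. For $j\ge1$, give cost $t_{j-1}$ to the arcs of $H_j$ that leave a node $p^+$. All other arcs cost zero. Add one more node, with an arc of cost $2\Gamma$ from every $p^+$ and an arc of cost zero to every $p^-$.
  3. Give every $p^+$ supply one, every $p^-$ demand one, and every arc capacity $n+1$. Find an integral minimum cost flow, and optimal potentials $\psi$ that are multiples of $t_0$. Decompose the flow into paths to obtain a permutation $\pi$.
  4. Set $y(p)\leftarrow y(p)-\frac12\bigl(\psi(p^-)-\psi(p^+)\bigr)$ for all $p$.

  After these rounds, if $\Gamma>\varepsilon/91$, halve $\Gamma$ and start another scale.

- **Finalization** Apply Lemma 2.2 to the last permutation $\pi$. Return $M_1$ and $y$.

### 3.4 Correctness

Consider one round. Let $\delta(p,q)$ be the cost of a cheapest path from $p^+$ to $q^-$, and let $D$ be the cost of the optimal flow. The network is acyclic, so no arc is saturated. Consequently

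$$D=\sum_p\delta(p,\pi(p))=\min_{\pi'}\sum_p\delta(p,\pi'(p)),$$

and the optimal potentials satisfy

$$\psi(q^-)-\psi(p^+)\le\delta(p,q),\qquad\sum_p\bigl(\psi(p^-)-\psi(p^+)\bigr)=D.\tag{5}$$

In the next two lemmas, $s$ and $\gamma$ refer to the start of the round.

**Lemma 3.7.** *If Property 1 holds and $\gamma\le\Gamma$, then $\delta(p,q)\le s(p,q)$ for all $p,q$. Moreover, $D\le\Gamma$ and $s(\pi)\le90D+\Gamma/4$.*

*Proof.* If $s(p,q)\le t_0$, then $H_0$ contains a path of cost zero. If $t_{j-1}<s(p,q)\le t_j$ with $1\le j\le K$, then $H_j$ contains a path of cost $t_{j-1}$. If $s(p,q)>t_K$, the extra node gives a path of cost $t_K$. So $\delta\le s$, and hence $D\le\gamma\le\Gamma$.

The flow therefore does not use the extra node, and each of its paths lies in some $H_j$. For the endpoints $p,q$ of such a path,

$$s(p,q)\le45t_j\le90\,\delta(p,q)+45t_0 .$$

Sum over the $n$ paths and use $45nt_0\le\Gamma/4$. ■

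**Lemma 3.8.** *Under the same assumptions, the round preserves Property 1 and does not increase $Y$ or the gap. The new gap $\gamma'$ satisfies*

$$\gamma'-\Gamma/4\le\tfrac{89}{90}(\gamma-\Gamma/4).$$

*Proof.* Step 4 decreases $s(p,q)$ by

$$\tfrac12\bigl(\psi(q^-)-\psi(p^+)\bigr)+\tfrac12\bigl(\psi(p^-)-\psi(q^+)\bigr).$$

By (5), Lemma 3.7 and the symmetry of $s$, this is at most $s(p,q)$. So Property 1 is preserved.

By (5), $Y$ decreases by $D/2\ge0$, and (2) gives $\gamma'=\gamma-D$. Finally, $\gamma\le s(\pi)\le90D+\Gamma/4$, so $D\ge(\gamma-\Gamma/4)/90$. ■

**Lemma 3.9.** (Correctness) *The returned $y$ satisfies Property 1, and $w(M_1)\ge Y-\varepsilon$.*

*Proof.* Initially all slacks lie in $[0,2N]$, so Property 1 holds and $\gamma\le\Gamma$. Since $(89/90)^{100}<1/3$, Lemma 3.8 shows that a scale ends with

$$\gamma\le\Gamma/4+\tfrac13\cdot\tfrac34\Gamma=\Gamma/2 .$$

By induction, the assumptions of Lemmas 3.7 and 3.8 hold in every round.

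In the last round, $s(\pi)\le91\Gamma\le\varepsilon$. Lemma 3.1 gives $w(M_1)\ge Y-\varepsilon$ for the duals at the start of that round, and the last update does not increase $Y$. ■

### 3.5 Running time

*Proof of Theorem 1.1.* Correctness follows from Lemmas 3.9 and 3.1. There are $O(L)$ scales, hence $O(L)$ rounds. At all times $0\le y(p)\le Y\le nN$, and $y(p)$ is a multiple of $\min\{1,t_0/2\}$. So the duals remain short and Lemma 3.6 applies.

A round builds $O(\log n)$ threshold networks, with $O(nL\log^3(nL))$ arcs in total. After division by $t_0$, all costs are integers of size $O(n)$. By Lemma 2.4, a round takes $(nL)^{1+o(1)}$ time, apart from $O(nL\log n)$ oracle calls of $O(L)$ time each. Finalization takes $O(n\log n)$ time. The total is

$$L\,(nL)^{1+o(1)}+O(nL^3\log n)\le n^{1+o(1)}L^3 .\qquad ■$$

## 4 Exact Euclidean Matching

We use accurate duals to reduce the problem to a planar graph. Sharathkumar [22] used this strategy for minimum length bipartite matching.

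Assume the hypotheses of Theorem 1.2. Let $t$ be the largest power of two with $90t<N^{-7}$, and obtain $y$ from Theorem 1.1 with $\varepsilon=t$. The slacks of a maximum weight perfect matching $M^*$ sum to $Y-w(M^*)\le t$, so each of its edges has slack at most $t$.

Let $G'$ be the bipartite graph with vertices $p^+,p^-$ for $p\in P$, and an edge $p^+q^-$ whenever $p\ne q$ and $s(p,q)\le45t$.

**Lemma 4.1.** *$G'$ is planar.*

*Proof.* We first show that no two segments of slack at most $45t$ are avoiding. Let $abcd$ be a convex quadrilateral of input points whose diagonals meet at $o$. Its area is at most $N^2/2$, and every triangle of input points has area at least $1/2$. Hence

$$\frac{\|a-o\|}{\|a-c\|}=\frac{\operatorname{area}(abd)}{\operatorname{area}(abcd)}\ge N^{-2}.$$

The point $c$ is at distance at least $1/N$ from the line $ab$, so $o$ is at distance $h\ge N^{-3}$ from it. Reflecting $b$ in the parallel to $ab$ through $o$ gives

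$$(\|a-o\|+\|o-b\|)^2\ge\|a-b\|^2+4h^2.$$

Thus the two sides of (1) differ by at least $4h^2/(3N)\ge N^{-7}$. The diagonals have nonnegative slack, so $s(a,b)+s(c,d)\ge N^{-7}>90t$, as required.

Now we draw $G'$ on the sphere, following Pinchasi [21]. Write $\hat p=(p,1)\in\mathbb R^3$. Place $p^\pm$ in direction $\pm\hat p$, and draw $p^+q^-$ through the directions $\alpha\hat p-\beta\hat q$ with $\alpha,\beta>0$. Any three of the vectors $\hat p$ are linearly independent, so no arc passes through a vertex.

If the interiors of the arcs $p^+q^-$ and $a^+b^-$ meet, then

$$\alpha\hat p+\beta'\hat b=\beta\hat q+\alpha'\hat a$$

with positive coefficients. If at most three of the four points are distinct, independence forces $\{p,b\}=\{q,a\}$. Then $p=a$ and $q=b$, so the two arcs are the same. Otherwise the segments $pb$ and $qa$ cross. Then $pq$ and $ab$ are avoiding, which we have excluded. ■

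*Proof of Theorem 1.2.* Build a $t$-network for $y$. We use it to list a subgraph of $G'$ that contains all edges of slack at most $t$.

Maintain a set $S$ of live points, initially $P$. The subgraph of $G'$ on the copies of $S$ is planar and bipartite, so it has at most $4|S|$ edges. Including the pairs with $p=q$, there are at most $5|S|$ live pairs for which $p^+$ reaches $q^-$. So at least half of the live sources reach at most ten live sinks.

In one pass in reverse topological order, compute for each node the live sinks it reaches, truncating every list at eleven entries. For each live $p$ whose source has at most ten entries, record $p^+q^-$ and $q^+p^-$ for every listed $q\neq p$. Then remove these points $p$ from $S$. After $O(\log n)$ passes $S$ is empty. Every pair of distinct points with slack at most $t$ is recorded when the first of them is removed.

The recorded graph is planar and contains both copies of every edge of $M^*$. Weight its edges by their Euclidean lengths. The algorithm of Lipton and Tarjan [19] finds a maximum weight matching of an $O(n)$-vertex planar graph in $O(n^{3/2}\log n)$ time. Adding a large constant to all weights makes it return a maximum weight perfect matching.

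This matching is a permutation $\pi$ with $w(\pi)\ge w(M^*)$. Lemma 2.2 turns it into two perfect matchings of total weight at least $2w(M^*)$, so both are optimal. All steps other than the planar matching take $n^{1+o(1)}\log^3N$ time. ■
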